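\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vs}{\boldsymbol{\sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\TV}[1]{\|#1\|_{\rm TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Minimax Complexity of Sparse Label Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse label propagation extends a few known labels over a weighted graph by minimizing total variation. Its suboptimality after $K$ iterations is known to be at most $c/K$. The a priori value of $c$ is at least the total edge weight $\omega$, however good the initial guess. We give a message passing method for which $c$ is instead the degree-weighted $\ell_1$ distance $v$ from the guess to a solution, times a logarithm. For labels in $[0,1]$, the zero guess and $v\le\omega$, the bound is $v\ln(e\omega/v)/(2K)$. We also prove a lower bound for all $K$-round methods, including randomized ones with unbounded messages. This determines the minimax suboptimality within a factor $3/2$ for every $K$ and every ratio $v/\omega$. When $v$ is unrestricted, the minimax value is exactly $\omega/(2K)$.
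\end{abstract}

\section{Introduction}

Many datasets come with a graph that joins similar data points, and with labels for only some of these points. If the labels are expected to be constant on clusters, it is natural to fill in the missing ones by minimizing total variation (TV). On a large graph this is done by message passing. The main cost is then the number $K$ of communication rounds, which is usually far smaller than the number $N$ of nodes.

Jung \cite{Jung18} analysed sparse label propagation (SLP), which applies the preconditioned primal-dual method of \cite{CP11,PC11} to this problem. Suppose SLP starts from a guess $\vz$ and zero dual variables. Then \cite[Thm.~1]{Jung18} states that its averaged iterate $\bar\vx$ and any solution $\hat\vx$ satisfy
\begin{equation}\label{eq:old}
\TV{\bar\vx}-\TV{\hat\vx}\le\frac1K\Big(\sum_i \deg(i)(\hat x_i-z_i)^2+\sum_{\{i,j\}:\,\bar x_i\ne\bar x_j}W_{ij}\Big),
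\end{equation}
where $W_{ij}$ are the edge weights and $\deg(i)$ is the weighted degree. A chain graph shows that the exponent of $K$ cannot be improved \cite{Jung18}. The same bound is used in \cite[Prop.~2]{Jung19}.

What remains is the factor in front of $1/K$. The a priori bound on the second sum in \eqref{eq:old} is the weight of the whole graph. It does not shrink when one looks for a small cluster in a large network, or when the guess is correct on most nodes. We ask how small this factor can be made by any message passing method.

Two later lines of work bear on this question. The first gives high-accuracy algorithms. Restarted first-order methods converge linearly on linear programs \cite{AHLL}, with explicit rates in the totally unimodular case \cite{Hinder,CHTV}. Minimum cost flow, which is dual to TV minimization \cite{Jung19}, can be solved in $N^{1/2+o(1)}(\sqrt N+D)$ rounds on graphs of diameter $D$ with polynomially bounded integer data \cite{deVos}. These iteration counts are at least of order $N$, so they do not cover $K\ll N$.

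The second line is closer to ours. Sherman's area convexity \cite{Sherman} and its refinements \cite{CST,JT} solve bilinear games between a box and an $n$-dimensional simplex with error $O(\log(n)/K)$, for a suitably normalized matrix. We use Sherman's idea of a regularizer that couples an entropy in one variable to a convex function of the other. Those solvers normalize over the whole simplex in each step, which is a global operation. Their bounds depend on the dimension and do not aim at sharp constants.

\subsection{Contributions and Outline}

Section~\ref{sec:setting} fixes the problem and the model of computation. Section~\ref{sec:alg} presents entropic SLP, which sends two numbers per edge and direction in each round. Section~\ref{sec:main} contains our two results.

Theorem~\ref{thm:upper} replaces the bracket in \eqref{eq:old} by an $\ell_1$ distance times a logarithm. After one parameter is set, the weight of the graph enters only inside the logarithm. Theorem~\ref{thm:minimax} is a lower bound for every message passing method. It shows that the logarithm is necessary and that its coefficient in Theorem~\ref{thm:upper}(b) is sharp. It also shows that entropic SLP is exactly minimax optimal, for every $K$, over all datasets with labels in $[0,1]$.

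Several tools come from elsewhere. Alternating between node and edge subproblems is familiar from operator splitting \cite{LM79,Hallac}. Our convexity condition on the regularizer is the one used for Bellman functions of martingale transforms \cite{Burk,NTV,Ose}. That theory suggested the function \eqref{eq:B}, and we do not claim that this function is new. Choosing each move by a minimax argument on such a potential is in the spirit of \cite{FRS}. The lower bound combines a layered graph designed for TV minimization with the technique of high-girth lifts and random identifiers \cite{KMW,CL}.

\subsection{Notation}

Vectors are bold, $\ln$ is the natural logarithm, and ${\rm sign}(0)=0$. For a continuous convex function $h$ on a compact interval $I$, we write $h^*(g):=\max_{\xi\in I}\,[g\xi-h(\xi)]$.

\section{Problem Setting}\label{sec:setting}

A dataset consists of a finite simple graph $(\mathcal V,\mathcal E)$ with weights $W_{ij}=W_{ji}>0$ and labels $\tilde x_i$ on a set $\mathcal M\subseteq\mathcal V$. Let $I$ be a compact interval of positive length containing the labels. The task is to find
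\begin{equation}\label{eq:problem}
\hat\vx\in\mathop{\rm arg\,min}_{\vx\in\cQ}\TV{\vx},\qquad
\TV{\vx}:=\sum_{\{i,j\}\in\mathcal E}W_{ij}|x_i-x_j|,
\end{equation}
where $\cQ:=\{\vx\in I^{\mathcal V}:x_i=\tilde x_i\text{ for }i\in\mathcal M\}$. Restricting the values to $I$ does not change the minimum, because clipping to $I$ cannot increase TV.

Let $\cU:=\mathcal V\setminus\mathcal M$. Call an edge \emph{inner} if both its endpoints lie in $\cU$. For $i\in\cU$, let $\cN(i)$ be the set of its unlabeled neighbours, and put
\[
d_i:=\sum_{j\in\cN(i)}W_{ij},\qquad
\omega:=\frac12\sum_{i\in\cU}d_i,\qquad
\|\vx\|_{1,d}:=\sum_{i\in\cU}d_i|x_i|.
\]
Thus $d_i\le\deg(i)$, and $\omega$ is the total weight of the inner edges. If $\vx$ is the indicator of a cluster, then $\|\vx\|_{1,d}$ is the volume of that cluster in the unlabeled subgraph. For $\vx\in\cQ$,
\begin{equation}\label{eq:split}
\TV{\vx}=T(\vx)+\sum_{i\in\cU}h_i(x_i)+\text{const},
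\end{equation}
where $T(\vx)$ is the contribution of the inner edges and $h_i(x):=\sum_{j\in\mathcal M:\{i,j\}\in\mathcal E}W_{ij}|x-\tilde x_j|$.

We count rounds in the LOCAL model. Initially a node knows its unique identifier, its label if it has one, and the weights of its incident edges. A \emph{$K$-round method} returns a signal in $\cQ$. The value at node $i$ may depend in any way on the subgraph induced by the nodes within distance $K$ of $i$, and on their initial knowledge. It may also depend on random bits and on global parameters such as $I$, $N$ and $\omega$. This covers $K$ rounds of message passing with messages of any size.

\section{Entropic Sparse Label Propagation}\label{sec:alg}

SLP regularizes node values and edge variables by two separate quadratics, which produce the two sums in \eqref{eq:old}. We instead use one function of both variables at each end of each inner edge. Call a continuous function $\psi:I\times[-1,1]\to\R$ \emph{admissible} if
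\begin{equation}\label{eq:adm}
\psi(x,y)+\tfrac12xy\ \text{ is convex},\qquad
\psi(x,y)-\tfrac12xy\ \text{ is convex and nonnegative}.
\end{equation}
Each node $i\in\cU$ holds an admissible $\psi_i$. It defines two convex potentials on $\R^2$,
\begin{equation}\label{eq:P}
P_i^{\pm}(a,b):=\max_{\xi\in I,\ |\eta|\le1}\big[a\xi+b\eta\pm\tfrac12\xi\eta-\psi_i(\xi,\eta)\big].
\end{equation}
Node $i$ stores two numbers $a_{ij},b_{ij}$ for each $j\in\cN(i)$. Algorithm~\ref{alg} alternately minimizes the node objectives
\begin{equation}\label{eq:node}
F_i(x,\mathbf a'):=h_i(x)+h_i^*\Big(\sum_{j\in\cN(i)}W_{ij}(a_{ij}-a'_j)\Big)+\sum_{j\in\cN(i)}W_{ij}P_i^-(a'_j,\,b_{ij}+x)
\end{equation}
and the edge objectives
\begin{equation}\label{eq:edge}
F_{ij}(y,u):=P_i^+(a_{ij}-y,\,b_{ij}-u)+P_j^+(a_{ji}+y,\,b_{ji}-u).
\end{equation}
Both minima are attained, by Lemma~\ref{lem:local} in the Appendix. The least-norm rule in the edge step ensures that the two endpoints compute the same update.

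\begin{algorithm}[h]
\caption{Entropic Sparse Label Propagation}\label{alg}
\begin{algorithmic}[1]
\State Labeled nodes send their labels to their neighbours (round $1$). Set all $a_{ij}:=0$ and $b_{ij}:=0$.
\For{$k=1,\dots,K$}
\ForAll{$i\in\cU$}\Comment{node step}
\State choose a minimizer $(x_i^{(k)},\mathbf a')$ of $F_i$ over $I\times\R^{\cN(i)}$
\State $a_{ij}:=a'_j$ and $b_{ij}:=b_{ij}+x_i^{(k)}$ for all $j\in\cN(i)$
\EndFor
\ForAll{inner edges $\{i,j\}$, if $k<K$,}\Comment{edge step}
\State $i$ and $j$ exchange $(a_{ij},b_{ij})$ and $(a_{ji},b_{ji})$ (round $k+1$)
\State let $(y,u)$ be the minimizer of $F_{ij}$ over $[-1,1]\times\R$ of least Euclidean norm
\State $(a_{ij},b_{ij}):=(a_{ij}-y,\,b_{ij}-u)$ and $(a_{ji},b_{ji}):=(a_{ji}+y,\,b_{ji}-u)$
\EndFor
\EndFor
\State \textbf{Output:} $\bar x_i:=\frac1K\sum_{k=1}^Kx_i^{(k)}$ for $i\in\cU$, and $\bar x_i:=\tilde x_i$ for $i\in\mathcal M$.
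\end{algorithmic}
\end{algorithm}

We use two regularizers, both shown to be admissible in the Appendix. The first applies to arbitrary labels, an arbitrary guess $\vz\in\R^{\cU}$ and any $\delta>0$:
\begin{equation}\label{eq:psia}
\psi_i(x,y):=\chi(x-z_i,y)+\tfrac12z_iy,\qquad
\chi(t,y):=(|t|+\delta)\big[\ln(1+|t|/\delta)+f(y)\big]-|t|,
\end{equation}
where $f(y):=-|y|/2-\ln(1-|y|/2)$.

The second applies to $I=[0,1]$ and $0<\delta\le1$, and it gives sharp constants. For $(t,y)\in[-1,1]^2$, put $\alpha=1-|t|$, $\beta=1-|y|$ and
\begin{equation}\label{eq:B}
B(t,y):=\min(\alpha,\beta)\big(2+|\ln(\alpha/\beta)|\big)-\alpha\beta,
\end{equation}
with $B=0$ when $\alpha\beta=0$. The regularizer is
\begin{equation}\label{eq:psib}
\psi_i(x,y):=\tfrac14\big[\delta(1+y)+2x\ln(1/\delta)-B(2x-1,y)\big].
\end{equation}

Algorithm~\ref{alg} is a deterministic $K$-round method. Its memory and communication per round are of the same order as those of SLP. Its local work is heavier: we have no closed form for the updates, which are convex programs in $1+|\cN(i)|$ variables and in two variables.

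\section{Complexity of Entropic Sparse Label Propagation}\label{sec:main}

The output can be compared with any label-consistent signal, and in particular with a solution of \eqref{eq:problem}.

\begin{theorem}\label{thm:upper}
Let $\bar\vx$ be the output of Algorithm~\ref{alg} after $K\ge1$ rounds, and let $\vx\in\cQ$.

(a) For any labels, any guess $\vz$ and any $\delta>0$, the regularizer \eqref{eq:psia} gives
\begin{equation}\label{eq:maina}
\TV{\bar\vx}-\TV{\vx}\le\frac1K\Big(\frac{\delta\omega}2+\sum_{i\in\cU}d_i|x_i-z_i|\ln\Big(2+\frac{2|x_i-z_i|}{\delta}\Big)\Big).
\end{equation}

(b) For $I=[0,1]$ and $0<\delta\le1$, the regularizer \eqref{eq:psib} gives
\begin{equation}\label{eq:mainb}
\TV{\bar\vx}-\TV{\vx}\le\frac{\delta\omega+\|\vx\|_{1,d}\ln(1/\delta)}{2K}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Since $t\ln(2+2t)\le\frac12+\frac32t^2$ for $t\ge0$, the choice $\delta=1$ in \eqref{eq:maina} recovers the a priori form of \eqref{eq:old} up to an absolute constant. Smaller values of $\delta$ give more. If $|\hat x_i-z_i|\le1$ for all $i$ and $\|\hat\vx-\vz\|_{1,d}\le v$ with $0<v\le\omega$, then $\delta=v/\omega$ gives suboptimality $O(v\ln(e\omega/v)/K)$. In case (b), with $\|\hat\vx\|_{1,d}\le v$, the same choice gives
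\begin{equation}\label{eq:tuned}
\TV{\bar\vx}-\TV{\hat\vx}\le\frac{v}{2K}\ln\frac{e\omega}{v}.
\end{equation}
Accuracy $\varepsilon$ therefore takes $\lceil v\ln(e\omega/v)/(2\varepsilon)\rceil$ rounds. The a priori form of \eqref{eq:old} asks for at least $\omega/\varepsilon$ rounds. Rebalancing the primal and dual step sizes of SLP multiplies the two sums in \eqref{eq:old} by reciprocal factors. For a binary solution of volume $v$, this still leaves order $\sqrt{v\omega}/\varepsilon$.

The original iteration does not satisfy a bound of the form \eqref{eq:tuned}, so a change of algorithm is needed. Take a path on four nodes with weights $1,10,10$ and end labels $1,0$. Its unique solution is $\hat\vx=(1,0,0,0)$, so $\|\hat\vx\|_{1,d}=0$. Its unique dual solution is $(1,\frac1{10},\frac1{10})$. Run SLP from zero. By \cite[Thm.~1]{CP11}, the iterates converge to this pair, and their squared distance from it in the step-size metric stays below twice its initial value $4.4$. On the two heavy edges this gives $20(y_e-\frac1{10})^2\le8.8$, so these dual variables are never clipped. Summing their updates shows that $K(\bar x_2-\bar x_3)$ and $K\bar x_3$ both tend to $1/5$. Hence SLP has suboptimality $(3.6+o(1))/K$, whereas \eqref{eq:mainb} gives $5\delta/K$ with $\delta$ as small as we like.

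We next compare Theorem~\ref{thm:upper} with the best that any method can achieve. For $0<\rho\le1$, let $\mathcal C(\rho)$ be the class of datasets with $I=[0,1]$ and $\omega>0$ that have a solution with $\|\hat\vx\|_{1,d}\le2\rho\omega$. For a binary solution, this says that class $1$ occupies at most a fraction $\rho$ of the volume. For $\rho=1$ the condition always holds. Define the minimax suboptimality
\[
\varepsilon_K(\rho):=\inf_{K\text{-round methods}}\ \sup_{\mathcal C(\rho)}\ \frac{\mathbb E\TV{\vx^{\rm out}}-\TV{\hat\vx}}{\omega},
\]
where the supremum also ranges over the assignments of identifiers.

\begin{theorem}\label{thm:minimax}
Let $K\ge1$. If $1/2\le\rho\le1$, then $\varepsilon_K(\rho)=1/(2K)$. If $0<\rho<1/2$ and $s:=\ln\frac{1-\rho}{\rho}$, then
\begin{equation}\label{eq:minimax}
\frac{\tanh(s/(2K))}{\sinh s}\ \le\ \varepsilon_K(\rho)\ \le\ \min\Big\{2\rho,\ \frac\rho K\ln\frac e{2\rho}\Big\},
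\end{equation}
and the right side is less than $3/2$ times the left side. The lower bounds hold already for unweighted graphs with labels in $\{0,1\}$.
\end{theorem}

When $\rho\to0$ and $K/\ln(1/\rho)\to\infty$, both sides of \eqref{eq:minimax} are $(1+o(1))\rho\ln(1/\rho)/K$. The constant $1/2$ in \eqref{eq:tuned} is thus optimal both at $v=\omega$ and in the limit $v/\omega\to0$.

\begin{proof}
\emph{Upper bounds.} Taking $\delta=1$ in \eqref{eq:mainb} gives $1/(2K)$, and taking $\delta=2\rho$ gives $(\rho/K)\ln(e/(2\rho))$. For the bound $2\rho$, let each $i\in\cU$ output a minimizer of $h_i(x)+d_ix$ over $[0,1]$. This takes one round. Since $T(\vx)\le\|\vx\|_{1,d}$, \eqref{eq:split} shows that the output has TV at most $\TV{\hat\vx}+\|\hat\vx\|_{1,d}$.

\emph{A hard dataset.} Fix integers $q>p\ge1$ and put $\lambda=q/p$ and $\Delta=p+q$. The unlabeled nodes form two disjoint stacks of layers, $V_0,\dots,V_K$ and $V'_0,\dots,V'_K$, of sizes
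\[
|V_0|=qn,\qquad |V'_0|=pn,\qquad |V_l|=\Delta\lambda^ln,\qquad |V'_l|=\Delta\lambda^{-l}n\qquad(1\le l\le K).
\]
All weights are $1$, and inner edges join consecutive layers of the same stack. A node of $V_0$ or $V'_0$ has $\Delta$ neighbours in the next layer. For $l\ge1$, a node of $V_l$ has $p$ neighbours in $V_{l-1}$ and, if $l<K$, $q$ neighbours in $V_{l+1}$. In the primed stack, $p$ and $q$ are interchanged. These degrees agree with the layer sizes. For $n=(pq)^{K+1}$ they are realized by disjoint complete bipartite graphs between each pair of consecutive layers.

By enlarging $n$ we can make the girth exceed $2K+1$. Let $E$ be the current edge set. Replace each node $i$ by copies $(i,\mathbf c)$ with $\mathbf c\in\{0,1\}^E$. For $e=\{i,j\}\in E$, join $(i,\mathbf c)$ to $(j,\mathbf c')$, where $\mathbf c'$ is $\mathbf c$ with bit $e$ flipped. This preserves the degrees between layers. A cycle of the new graph projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. Repeat as often as needed.

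Finally attach labeled leaves. Every unlabeled node gets $q-p$ leaves with label $1$. In addition, each node of $V_K$ gets $q$ leaves with label $0$, and each node of $V'_K$ gets $p$ leaves with label $1$. Every unlabeled node now has degree $2q$.

\emph{The cost of an error.} Orient edges out of the leaves with label $1$ and into the leaves with label $0$. Orient inner edges from $V_l$ to $V_{l+1}$ and from $V'_{l+1}$ to $V'_l$. Out-degree minus in-degree is then $2p$ on $V_0$, $-2q$ on $V'_0$, and $0$ on all other unlabeled nodes. Hence every $\vx\in\cQ$ satisfies
\[
\TV{\vx}\ge\sum_{i\to j}(x_i-x_j)=C+2p\sum_{i\in V_0}x_i-2q\sum_{i\in V'_0}x_i,
\]
where $C$ is the number of leaves with label $1$. Equality holds for the signal $\hat\vx\in\cQ$ that is $0$ on the unprimed stack and $1$ on the primed stack. Therefore
\begin{equation}\label{eq:cost}
\TV{\vx}-\TV{\hat\vx}\ge2p\sum_{i\in V_0}x_i+2q\sum_{i\in V'_0}(1-x_i).
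\end{equation}
In particular, $\hat\vx$ is a solution.

\emph{Indistinguishability.} Take any root in $V_0\cup V'_0$. Its ball of radius $K$ is a tree. An unlabeled node at distance less than $K$ lies in a layer of index less than $K$. It therefore has $\Delta$ unlabeled neighbours and $q-p$ leaves with label $1$. An unlabeled node at distance $K$ reveals only its degree $2q$. So all roots have isomorphic views, apart from identifiers.

Assign the identifiers by a uniformly random permutation. Any $K$-round method then has the same expected output $\mu$ at every root. By \eqref{eq:cost}, its expected suboptimality is at least
\[
2p\cdot qn\,\mu+2q\cdot pn\,(1-\mu)=2pqn.
\]
The same bound holds for some fixed assignment of identifiers.

\emph{Counting.} Summing geometric series, the numbers of inner edges in the two stacks are
\[
\omega_0=\frac{pqn\Delta}{q-p}(\lambda^K-1),\qquad
\omega_1=\frac{pqn\Delta}{q-p}(1-\lambda^{-K}).
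\]
We have $\omega=\omega_0+\omega_1$ and $\|\hat\vx\|_{1,d}=2\omega_1=2\omega/(1+\lambda^K)$. Whenever $\rho\ge1/(1+\lambda^K)$, the dataset lies in $\mathcal C(\rho)$, and so
\[
\varepsilon_K(\rho)\ge\frac{2pqn}{\omega}=\frac{\lambda-1}{\lambda+1}\cdot\frac{2}{\lambda^K-\lambda^{-K}}
=\frac{\tanh(\frac12\ln\lambda)}{\sinh(K\ln\lambda)}.
\]
Let the rational number $\lambda$ decrease to $e^{s/K}$ if $\rho<1/2$, and to $1$ if $\rho\ge1/2$. This gives both lower bounds.

\emph{The ratio.} Put $t=e^{-s}$, $m=(1+t)/2$ and $\theta=s/(2K)$. Then $1/\sinh s=2\rho/(1-t)$ and $\ln(e/(2\rho))=1+s+\ln m$. The ratio of the two sides of \eqref{eq:minimax} is thus at most $\min\{1,r\theta\}/\tanh\theta$, where
\[
r=(1-t)+\frac{1-t}{s}(1+\ln m)\le2(1-m)+m(1+\ln m)\le\frac{3-\ln2}2<1.16.
\]
The first inequality bounds the logarithmic mean $(1-t)/s$ by the arithmetic mean $m$. The second uses convexity in $m\in[1/2,1]$. Since $\theta/\tanh\theta$ increases and $1/\tanh\theta$ decreases, the ratio is at most $\coth(1/1.16)<3/2$.
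\end{proof}

Chains serve as the hard example in \cite{Jung18}, but for small $\rho$ they are much easier than the graphs above. This follows from the shifting technique of \cite{Baker}. On a chain, select every $K$th inner edge and replace its term in TV by the upper bound $W_{ij}(x_i+x_j)$. The modified problem splits into blocks of at most $K$ nodes, whose least-norm solutions can be found in $K$ rounds. Average the solutions over the $K$ possible shifts. Each edge is selected once, so the suboptimality is at most $\|\hat\vx\|_{1,d}/K$, with no logarithm.

\section{Conclusions}

For labels in $[0,1]$, the best suboptimality that $K$ rounds of message passing can guarantee is exactly $\omega/(2K)$. If a solution has volume at most $v\le\omega$, it is $v\min\{1,\ln(e\omega/v)/(2K)\}$ up to a factor $3/2$. We have not determined the exact value for $v<\omega$. We also do not know whether the bound \eqref{eq:mainb} can be attained for all $\delta$ by updates in closed form.

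\appendix
\section*{Proof of Theorem~\ref{thm:upper}}

We first show that neither local step increases a potential. We then derive a bound for any admissible regularizers, and finally evaluate it for \eqref{eq:psia} and \eqref{eq:psib}.

We use two standard facts. The first is the minimax theorem for continuous convex-concave functions on a product of compact convex sets \cite[Cor.~37.3.2]{Rock}. The second is the formula for the conjugate of a sum \cite[Thm.~16.4]{Rock}. If $g_0,\dots,g_m$ are continuous and concave on a compact interval $J$ of positive length, it gives
\begin{equation}\label{eq:fenchel}
\max_{\xi\in J}\sum_lg_l(\xi)=\min_{c_0+\dots+c_m=0}\ \sum_l\max_{\xi\in J}\,[g_l(\xi)+c_l\xi],
\end{equation}
and the minimum is attained.

\begin{lemma}\label{lem:local}
For admissible regularizers and any stored values, the minima in Algorithm~\ref{alg} are attained, and
\[
\min F_i\le\sum_{j\in\cN(i)}W_{ij}P_i^+(a_{ij},b_{ij}),\qquad
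\min F_{ij}\le P_i^-(a_{ij},b_{ij})+P_j^-(a_{ji},b_{ji}).
\]
\end{lemma}

\begin{proof}
\emph{Node step.} For $x,\xi\in I$ and $\boldsymbol\eta\in[-1,1]^{\cN(i)}$, let
\[
\Phi(x;\xi,\boldsymbol\eta):=h_i(x)-h_i(\xi)+\sum_jW_{ij}\big[a_{ij}\xi+(b_{ij}+x)\eta_j-\tfrac12\xi\eta_j-\psi_i(\xi,\eta_j)\big].
\]
This is convex in $x$. It is concave in $(\xi,\boldsymbol\eta)$ by the first condition in \eqref{eq:adm}. Fix $x$ and apply \eqref{eq:fenchel} on $I$, with $c_j=W_{ij}a'_j$ and
\[
g_0(\xi)=\xi\sum_jW_{ij}a_{ij}-h_i(\xi),\qquad
g_j(\xi)=W_{ij}\max_{|\eta|\le1}\big[(b_{ij}+x)\eta-\tfrac12\xi\eta-\psi_i(\xi,\eta)\big].
\]
Each $g_j$ is continuous and concave, being a partial maximum of such a function on a rectangle. We obtain $\min_{\mathbf a'}F_i(x,\mathbf a')=\max_{\xi,\boldsymbol\eta}\Phi(x;\xi,\boldsymbol\eta)$, with the minimum attained. The right side is continuous in $x$, so $F_i$ has a minimizer. By the minimax theorem,
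\[
\min F_i=\max_{\xi,\boldsymbol\eta}\min_x\Phi(x;\xi,\boldsymbol\eta)\le\max_{\xi,\boldsymbol\eta}\Phi(\xi;\xi,\boldsymbol\eta).
\]
At $x=\xi$ the terms in $h_i$ cancel. The $j$th bracket becomes $a_{ij}\xi+b_{ij}\eta_j+\frac12\xi\eta_j-\psi_i(\xi,\eta_j)$, which is at most $P_i^+(a_{ij},b_{ij})$.

\emph{Edge step.} For $y,\eta\in[-1,1]$ and $\xi,\xi'\in I$, let
\begin{align*}
\Psi(y;\xi,\xi',\eta):={}&\big[(a_{ij}-y)\xi+b_{ij}\eta+\tfrac12\xi\eta-\psi_i(\xi,\eta)\big]\\
&+\big[(a_{ji}+y)\xi'-b_{ji}\eta-\tfrac12\xi'\eta-\psi_j(\xi',-\eta)\big].
\end{align*}
This is affine in $y$. It is concave in $(\xi,\xi',\eta)$ by the second condition in \eqref{eq:adm}. Fix $y$ and maximize the two brackets over $\xi$ and $\xi'$. Apply \eqref{eq:fenchel} to the resulting two functions of $\eta$, with multipliers $-u$ and $u$. This gives $\min_uF_{ij}(y,u)=\max_{\xi,\xi',\eta}\Psi(y;\xi,\xi',\eta)$. As before, $F_{ij}$ has a minimizer and
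\[
\min F_{ij}\le\max_{\xi,\xi',\eta}\Psi(\eta;\xi,\xi',\eta).
\]
At $y=\eta$, the first bracket is the maximand of $P_i^-(a_{ij},b_{ij})$ at $(\xi,\eta)$. The second is the maximand of $P_j^-(a_{ji},b_{ji})$ at $(\xi',-\eta)$.
\end{proof}

Below, $\sum_{(i,j)}$ runs over both orientations of every inner edge. For $\vy$ with $y_{ji}=-y_{ij}\in[-1,1]$, put
\begin{equation}\label{eq:L}
L(\vx,\vy):=\sum_{(i,j)}W_{ij}x_iy_{ij}=\sum_{\{i,j\}\text{ inner}}W_{ij}(x_i-x_j)y_{ij}\le T(\vx).
\end{equation}
Let $\sigma_{ij}:={\rm sign}(\bar x_i-\bar x_j)$, so that $L(\bar\vx,\vs)=T(\bar\vx)$.

\begin{lemma}\label{lem:general}
For admissible regularizers and every $\vx\in\cQ$,
\[
K\big(\TV{\bar\vx}-\TV{\vx}\big)\le\sum_{(i,j)}W_{ij}\psi_i(x_i,\sigma_{ij})-\tfrac12T(\vx).
\]
\end{lemma}

\begin{proof}
Let $g_i^{(k)}$ be the argument of $h_i^*$ at the minimizer chosen in the $k$th node step. Let $y_{ij}^{(k)}=-y_{ji}^{(k)}$ and $u_{ij}^{(k)}=u_{ji}^{(k)}$ be the values chosen in the $k$th edge step. In this proof, $a_{ij}$ and $b_{ij}$ denote the final stored values. The updates give
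\begin{equation}\label{eq:state}
\sum_jW_{ij}a_{ij}=-\sum_{k=1}^Kg_i^{(k)}-\sum_{k=1}^{K-1}\sum_jW_{ij}y_{ij}^{(k)},\qquad
b_{ij}=K\bar x_i-\sum_{k=1}^{K-1}u_{ij}^{(k)}.
\end{equation}
Add the inequalities of Lemma~\ref{lem:local} over all steps, with weight $W_{ij}$ on those for the edge $\{i,j\}$. The intermediate potentials cancel. The initial ones satisfy $P_i^+(0,0)\le0$ by \eqref{eq:adm}. Hence
\begin{equation}\label{eq:telescope}
\sum_{k=1}^K\sum_{i\in\cU}\big[h_i(x_i^{(k)})+h_i^*(g_i^{(k)})\big]+\sum_{(i,j)}W_{ij}P_i^-(a_{ij},b_{ij})\le0.
\end{equation}
By convexity of $h_i$ and the definition of $h_i^*$, the first sum is at least
\[
K\sum_i\big[h_i(\bar x_i)-h_i(x_i)\big]+\sum_{k,i}g_i^{(k)}x_i.
\]
For the second sum, evaluate the maximand in \eqref{eq:P} at $(x_i,\sigma_{ij})$ and insert \eqref{eq:state}. The terms in $u$ cancel, because $u$ is symmetric and $\sigma$ is antisymmetric. So the second sum is at least
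\[
-\sum_{k,i}g_i^{(k)}x_i-\sum_{k=1}^{K-1}L(\vx,\vy^{(k)})+KT(\bar\vx)-\tfrac12L(\vx,\vs)-\sum_{(i,j)}W_{ij}\psi_i(x_i,\sigma_{ij}).
\]
Substitute both estimates into \eqref{eq:telescope} and use \eqref{eq:L}. We get
\[
K\sum_i\big[h_i(\bar x_i)-h_i(x_i)\big]+KT(\bar\vx)-(K-\tfrac12)T(\vx)\le\sum_{(i,j)}W_{ij}\psi_i(x_i,\sigma_{ij}).
\]
By \eqref{eq:split}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
The function $f$ is even, nonnegative and twice continuously differentiable, with
\[
f'(y)=\frac{y}{2(2-|y|)},\qquad f''(y)=\frac1{(2-|y|)^2}=\big(\tfrac12+|f'(y)|\big)^2.
\]
For $t\ne0$, the Hessian of $\chi(t,y)\pm\frac12ty$ has the positive diagonal entries $1/(|t|+\delta)$ and $(|t|+\delta)f''(y)$. Its off-diagonal entry has modulus at most $\frac12+|f'(y)|$, so it is positive semidefinite. Across $t=0$, the $y$-derivative is continuous and the $t$-derivative jumps upward by $2f(y)\ge0$. Both functions $\chi\pm\frac12ty$ are therefore convex on $\R\times[-1,1]$.

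They vanish at the origin together with their gradients, so they are nonnegative. With $t=x-z_i$ we have $\psi_i-\frac12xy=\chi-\frac12ty$ and $\psi_i+\frac12xy=\chi+\frac12ty+z_iy$. Thus $\psi_i$ is admissible.

Put $t_i=|x_i-z_i|$. Using $\delta\ln(1+t_i/\delta)\le t_i$ and $f\le f(1)=\ln2-\frac12$, we get
\[
\sum_{(i,j)}W_{ij}\psi_i(x_i,\sigma_{ij})\le\sum_id_i\big[t_i\ln(1+t_i/\delta)+(t_i+\delta)(\ln2-\tfrac12)\big]+\tfrac12L(\vz,\vs).
\]
Moreover, $L(\vz,\vs)\le T(\vz)\le T(\vx)+\sum_id_it_i$. Lemma~\ref{lem:general} now gives
\[
K\big(\TV{\bar\vx}-\TV{\vx}\big)\le\sum_id_it_i\ln(2+2t_i/\delta)+(2\ln2-1)\delta\omega.
\]
Since $2\ln2-1<\frac12$, this proves \eqref{eq:maina}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Write $B=G(\alpha,\beta)-\alpha\beta$, where $G$ is symmetric. The function $B$ is continuous on $[-1,1]^2$. It is nonnegative because $\alpha\beta\le\min(\alpha,\beta)$. For $0<\alpha\le\beta\le1$,
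\[
G=\alpha\big(2+\ln(\beta/\alpha)\big),\qquad
\partial_\alpha G=1+\ln(\beta/\alpha),\qquad
\partial_\beta G=\alpha/\beta.
\]
Both derivatives equal $1$ at $\alpha=\beta$, so $B$ is continuously differentiable across the diagonals. At $\beta=1$ we have $\partial_\beta B=\alpha/\beta-\alpha=0$. Hence the same holds across the axis $y=0$ and, by symmetry, across $t=0$.

The axes and diagonals cut the open square into eight triangles. On each of them, $ty$ equals $(1-\alpha)(1-\beta)$ or its negative. So $B\pm ty$ equals $G-c\alpha\beta$ plus an affine function, with $c\in\{0,2\}$. For $\alpha<\beta$, its Hessian in $(\alpha,\beta)$ is
\[
\begin{pmatrix}-1/\alpha&1/\beta-c\\ 1/\beta-c&-\alpha/\beta^2\end{pmatrix}.
\]
The diagonal is negative and the determinant is $c(2/\beta-c)\ge0$. The case $\beta<\alpha$ is symmetric. Thus $B\pm ty$ is concave on each triangle. Being continuously differentiable, it is concave on the open square, and by continuity on the closed square.

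With $t=2x-1$ we have $\frac12xy=\frac14(ty+y)$. It follows that $\psi_i\pm\frac12xy$ is convex for the regularizer \eqref{eq:psib}. At the point $(x,y)=(\delta/2,0)$ we have $\alpha=\delta$ and $\beta=1$, so
\[
B=\delta+\delta\ln(1/\delta),\qquad\partial_tB=\ln(1/\delta),\qquad\partial_yB=0.
\]
The convex function $\psi_i-\frac12xy$ therefore vanishes there together with its gradient. It is thus nonnegative, and $\psi_i$ is admissible.

Finally, $B\ge0$ and $\sum_{(i,j)}W_{ij}\sigma_{ij}=0$ give
\[
\sum_{(i,j)}W_{ij}\psi_i(x_i,\sigma_{ij})\le\tfrac12\big(\delta\omega+\|\vx\|_{1,d}\ln(1/\delta)\big).
\]
Lemma~\ref{lem:general} yields \eqref{eq:mainb}.
\end{proof}

\end{document}
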